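# On Exact Recovery From Multiple Measurement Vectors With Unknown Mixing: Counterexamples and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the multiple measurement vector (MMV) problem, dependency between columns can be modeled by writing the solution as a sparse source matrix times an unknown mixing matrix. Fouladi and Balasingham estimate both factors by $\ell_1$-minimization. Their main guarantee asserts exact recovery of the product under three conditions: an accurate estimate of the mixing matrix, a stable null space property at the sparsity of one source, and a lower bound on the nonzero source amplitudes. This paper shows that the assertion is false, even for arbitrarily small positive tolerances on the mixing matrix, so it has no proof at full strength. A corrected guarantee is then derived from one inequality. If the accuracy condition is imposed on the inverse of the matrix appearing in theirs, the error of a global minimizer is at most linear in the tolerance. Under a stricter bound on the tolerance, thresholding gives the exact row support. Least squares then gives the exact solution, provided that the active dictionary columns are independent. Exact recovery of the product under the null space property at the joint sparsity level is also proved in a few lines.

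**INDEX TERMS** Multiple measurement vectors, basis pursuit, null space property, mixing matrix, support recovery.

## I. INTRODUCTION

Sensor arrays and multichannel biomedical recordings often observe several mixtures of a few sparse signals. Recovering these mixtures from compressed data is an MMV problem,

$$Y=\Phi X, \tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ is a known dictionary and $X\in\mathbb R^{N\times L}$ has few nonzero rows. In [1], Fouladi and Balasingham write $X=SA$, with sparse sources in the columns of $S$ and an $L\times L$ mixing matrix $A$. They study the program

$$\min_{S,A}\ \|S\|_1,\quad\text{s.t. } Y=\Phi SA,\quad \|a^j\|_2=1\ \text{ for all } j, \tag{2}$$

which is (16) in [1]. Here $\|S\|_1$ is the sum of the absolute values of the entries, and $a^j$ is row $j$ of $A$. One source can be much sparser than the mixture, so it is natural to seek guarantees that depend on the sparsity of one source.

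### A. BASIS PURSUIT APPROACH

For a single vector, uniform recovery by $\ell_1$-minimization is characterized by the following property [2], [3]. Its stable form is also standard [4, Ch. 4].

*Definition 1:* The matrix $\Phi$ satisfies NSP($k$) if $\|v_J\|_1<\|v_{J^c}\|_1$ for every nonzero $v\in\operatorname{Ker}(\Phi)$ and every index set $J$ with $|J|\le k$. For $0<\tau<1$, it satisfies NSP($k,\tau$) if $\|v_J\|_1<(1-\tau)\|v_{J^c}\|_1$ for the same $v$ and $J$.

Van den Berg and Friedlander [5] treat the MMV case, where entrywise $\ell_1$-minimization separates into one problem per column. Thresholding an $\ell_1$ solution and refitting by least squares is studied, for example, in [6].

### B. FACTORIZATION APPROACH

When $\Phi=I$, problem (2) is $\ell_1$ dictionary learning, whose local minima were analyzed by Gribonval and Schnass [7]. Bach, Mairal and Ponce [8] relate its cost to the sum of the Euclidean row norms of $X$. Hu and Huang [9] use determinants to study global optimality in a related formulation.

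For general $\Phi$, three guarantees for (2) are stated in [1]. Theorem 2 there assumes that $A$ is known. Theorem 3 allows an unknown $A$, but requires the null space property at the joint sparsity level. Theorem 4 allows an unknown $A$ and requires only the sparsity level of one source. We regard it as the main theorem, since it is the one that promises a gain over ordinary MMV recovery when $A$ is unknown.

### C. CONTRIBUTION

We do not prove [1, Theorem 4] at its stated strength, because it is false. Two explicit counterexamples with a $3\times4$ dictionary are given. In the first, the recovery error stays constant as the tolerance on the mixing matrix tends to zero. In the second, the estimated mixing matrix approaches the true one, and recovery is still never exact.

A replacement is proved in Theorem 2 below. It keeps the null space property at the sparsity of one source. It reverses the matrix ratio in the accuracy condition and tightens the bound on the tolerance. When the active columns of $\Phi$ are independent, it gives exact recovery after thresholding and least squares. Theorem 1 proves the recovery of $X$ under the hypotheses of [1, Theorems 2 and 3].

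Both proofs rest on the classical null space argument [2]–[4], applied column by column as in [5]. The substitution that starts the proof of Theorem 2 comes from [1, Appendix E]. What is added here is the inequality (6), which controls the error and both sides of the threshold at once, together with the counterexamples. The results concern global minimizers of (2). The iterative and greedy algorithms of [1] are not analyzed.

Section II fixes the model and recalls the statement under study. Section III contains the guarantees, and Section IV the counterexamples. The theorems are proved in the appendices.

*Notations:*

- $s_j$ and $s^n$ are column $j$ and row $n$ of $S$, and $[u;v]$ stacks the rows $u$ and $v$.
- $Z_\Omega$ is the restriction of $Z$ to a set $\Omega$ of positions.
- $\Phi_B$ consists of the columns of $\Phi$ indexed by $B$, and $\Phi^+$ is the pseudoinverse.
- $\operatorname{Spark}(\Phi)$ is the least number of nonzero entries in a nonzero null vector of $\Phi$.
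- $\rho(P)$ is the largest $\ell_1$-norm of a row of $P$. It is the least constant such that $\|tP\|_1\le\rho(P)\|t\|_1$ for all row vectors $t$.

## II. PROBLEM FORMULATION

Let $\tilde X=\tilde S\tilde A$ and $Y=\Phi\tilde X$, where $\tilde A$ has rows of unit Euclidean norm. As in [1, Remark 3], $Y$ is assumed to have rank $L$. Every feasible $A$ in (2) is then invertible. Let $B_j$ be the support of $\tilde s_j$, and put

$$r_j=|B_j|,\qquad r=\max_j r_j,\qquad B=\bigcup_j B_j .$$

Thus $B$ is the set of nonzero rows of $\tilde X$.

A minimizer of (2) exists by compactness. It is denoted by $(\hat S,\hat A)$, and $\hat X=\hat S\hat A$. The pairs $(\tilde S,\tilde A)$ and $(\Phi^+Y,I)$ are feasible, so

$$\|\hat S\|_1\le\|\tilde S\|_1,\qquad \|\hat S\|_1\le\|\Phi^+Y\|_1. \tag{3}$$

In this notation, [1, Theorem 4] asserts that $\hat X=\tilde X$ under the following conditions.

- **(C1)** $\rho(\tilde A\hat A^{-1})<1+\alpha$.
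- **(C2)** $\Phi$ satisfies NSP($r,\tau$) with $\displaystyle\tau>\frac{\alpha}{\delta}\,\frac{\|\Phi^+Y\|_1}{N\sum_j r_j}$.
- **(C3)** The nonzero entries of $\tilde S$ exceed $\delta>0$ in absolute value.

*Remark 1:* We read the strict inequalities of [1] as applying to nonzero vectors, and its amplitude bound as applying to nonzero entries. Sums over sources run to $L$. Sets of size exactly $r$ are included in NSP($r,\tau$), as the proof in [1] requires. Theorem 3 below is unaffected if $N$ in (C2) is read as $L$.

*Remark 2:* The uniqueness condition (8) of [1] is

$$r+\sum_j r_j<\operatorname{Spark}(\Phi). \tag{4}$$

It implies that $\Phi_B$ has independent columns. Moreover, if $X$ solves (1) and has at most $|B|$ nonzero rows, each column of $X\tilde A^{-1}-\tilde S$ is a null vector with at most $|B|+r$ nonzero entries. Hence $X=\tilde X$, which gives [1, Theorem 1].

## III. RECOVERY GUARANTEE

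The only tool is the following standard lemma.

*Lemma 1:* Let $\Phi Z=\Phi T$, where each column of $T$ has at most $k$ nonzero entries. Let $\Omega$ be the set of their positions.

1. Under NSP($k$), $\|T\|_1<\|Z\|_1$ unless $Z=T$.
2. Under NSP($k,\tau$),
$$\|(Z-T)_\Omega\|_1\le(1-\tau)\|Z_{\Omega^c}\|_1,\qquad \|T\|_1\le\|Z\|_1-\tau\|Z_{\Omega^c}\|_1 .$$

*Proof:* The columns of $Z-T$ lie in $\operatorname{Ker}(\Phi)$, and $Z-T$ equals $Z$ outside $\Omega$. Summing Definition 1 over the columns bounds $\|(Z-T)_\Omega\|_1$. In case 1 it is less than $\|Z_{\Omega^c}\|_1$ unless $Z=T$, and in case 2 it is at most $(1-\tau)\|Z_{\Omega^c}\|_1$. Insert these bounds in $\|T\|_1\le\|Z_\Omega\|_1+\|(Z-T)_\Omega\|_1$. □

### A. EXACT RECOVERY BY $\ell_1$-MINIMIZATION

We begin with known mixing and with the joint sparsity level.

*Theorem 1:*

1. If $\Phi$ satisfies NSP($r$), then $\tilde S$ is the unique minimizer of (2) with $A$ fixed at $\tilde A$.
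2. If $\Phi$ satisfies NSP($|B|$), then $\tilde XA^{-1}$ is the unique minimizer for every fixed invertible $A$. In particular, every minimizer of (2) has $\hat X=\tilde X$.

*Proof:* See Appendix A. □

Part 1 is [1, Theorem 2]. Part 2 is [1, Theorem 3] in the sense explained after its statement there: $\tilde X$ is recovered whatever the estimate of the mixing matrix. The stronger reading, that the sparsest factor $\tilde S$ is itself recovered, is false (Remark 4).

### B. RECOVERY WITH AN APPROXIMATE MIXING MATRIX

The next theorem replaces [1, Theorem 4].

*Theorem 2:* Let $\Phi$ satisfy NSP($r,\tau$), and let $(\hat S,\hat A)$ be a minimizer of (2) with $\rho(\hat A\tilde A^{-1})\le1+\alpha$, where $\alpha\ge0$.

1. The error satisfies
$$\|(\hat X-\tilde X)\tilde A^{-1}\|_1\le\frac{2-\tau}{\tau}\,\alpha\|\hat S\|_1 .$$
2. If also (C3) holds and $\tau\ge 2\alpha\|\hat S\|_1/\delta$, then
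$$B=\Big\{n:\ \|\hat s^n\|_1>\frac{\delta}{2(1+\alpha)}\Big\}. \tag{5}$$
3. If, in addition to the assumptions of part 2, $\Phi_B$ has independent columns, then the nonzero rows of $\tilde X$ are given by $\Phi_B^+Y$, with $B$ computed from (5). Furthermore, $\hat X=\tilde X$ if and only if every nonzero row of $\hat S$ exceeds the threshold in (5).

*Proof:* See Appendix B. □

By (3), the condition on $\tau$ in part 2 holds whenever $\tau\ge(2\alpha/\delta)\|\Phi^+Y\|_1$, which has the same form as (C2). The independence in part 3 follows from (4). Like (C1), the accuracy condition is an assumption on the minimizer and involves the unknown $\tilde A$.

## IV. RESULTS

### A. COUNTEREXAMPLES TO EXACT RECOVERY

Let

$$\Phi=\begin{bmatrix}1&0&1&1\\0&1&1&1\\0&0&1&-1\end{bmatrix},\qquad
\tilde S=\begin{bmatrix}\|p\|_2&0\\0&1\\0&0\\0&0\end{bmatrix},\qquad
\tilde A=\begin{bmatrix}p/\|p\|_2\\ q\end{bmatrix},$$

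so that $\tilde X=[p;q;0;0]$. Two choices of the rows $p$ and $q$ are considered.

- **Instance I:** $q=(1,0)$ and $p=q+\varepsilon b$, where $b=(4/5,3/5)$.
- **Instance II:** $q=(0,1)$ and $p=(1,\varepsilon)$.

*Theorem 3:* Let $0<\varepsilon\le1/100$, $\alpha=2\varepsilon$, $\delta=1/2$ and $\tau=2/5$. In both instances, (4) holds and $\tilde S$ is the sparsest feasible factor, unique up to the order and signs of its columns. Conditions (C1)–(C3) hold for every minimizer of (2), and even $\tau>(2\alpha/\delta)\|\Phi^+Y\|_1$. Nevertheless, every minimizer has $\hat X\ne\tilde X$. More precisely:

1. In Instance I, $\hat X=[\varepsilon b;\,0;\,q/2;\,q/2]$, so $\|\hat X-\tilde X\|_1=3$.
2. In Instance II, $\rho(\hat A\tilde A^{-1})<1+\alpha$ also holds, $\hat A$ is a signed permutation matrix, and
$$\hat X=[(1,0);\,(0,1-\varepsilon);\,(0,\varepsilon/2);\,(0,\varepsilon/2)].$$

*Proof:* See Appendix C. □

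Instance I shows that (C1) cannot replace the accuracy condition of Theorem 2. The proof in [1] in fact uses the reversed ratio $\hat A\tilde A^{-1}$ in its display (58).

Instance II meets all the hypotheses of Theorem 2, although NSP($|B|$) fails. It shows that the thresholding step cannot be omitted. Its error is $\|(\hat X-\tilde X)\tilde A^{-1}\|_1=3\alpha/2$, so the linear order in part 1 of Theorem 2 cannot be improved.

It also locates the decisive gap in [1, Appendix E]. After (60), the entries of the error outside the true supports are taken to be at least $\delta$. Condition (C3) says nothing about those entries, and here the nonzero ones have size $\varepsilon$ or $\varepsilon/2$.

### B. LIMITS OF THE GUARANTEES

*Remark 3:* The bound in (C2), with $N$ as printed, is too weak even for support recovery. Take Instance II with $\varepsilon=1$, which Appendix C also covers, and let $\alpha=1.42$, $\delta=0.99$ and $\tau=0.49$. Then $\rho(\tilde A\hat A^{-1})=\sqrt2$ and $\rho(\hat A\tilde A^{-1})=1+\sqrt2$ are both below $1+\alpha$. Since $\|\Phi^+Y\|_1=2.6$, the right side of (C2) is below $0.47$. Thus (C1)–(C3) hold, but row 2 of $\hat S$ vanishes although $2\in B$.

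*Remark 4:* Part 2 of Theorem 1 does not extend to the sparsest factor. Let $\operatorname{Ker}(\Phi)$ be spanned by the all-ones vector in $\mathbb R^{12}$, so that NSP(5) holds and $\operatorname{Spark}(\Phi)=12$. Let the nonzero rows of $\tilde X$ be $(1,0.1)$ twice, $(1,-0.1)$ twice, and $(0,1)$.

A feasible $S$ with at most six nonzero entries equals $\tilde XA^{-1}$, because each column of the difference is a null vector with at most eleven nonzero entries. The matrix $\tilde XA^{-1}$ has at least six nonzero entries, with equality exactly when the rows of $A$ are parallel to $(1,\pm0.1)$. In that case the row representing $(0,1)$ has $\ell_1$-norm above $10$. The feasible pair $(\tilde X,I)$ costs only $5.4$, so no minimizer of (2) is a sparsest factor.

## V. CONCLUSION

For the program (2), the null space property at the joint sparsity level gives exact recovery of the solution matrix. At the sparsity level of one source, the conditions of [1, Theorem 4] do not. With the accuracy condition reversed, one inequality bounds the error. When the tolerance is small relative to the source amplitudes, the same inequality identifies the row support. Least squares then recovers the solution exactly if the active columns are independent.

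## APPENDIX A
## PROOF OF THEOREM 1

Fix an invertible $A$ and put $T=\tilde XA^{-1}$. The constraint $Y=\Phi SA$ becomes $\Phi S=\Phi T$. The columns of $T$ are supported in $B$, and if $A=\tilde A$ they have at most $r$ nonzero entries. In both parts, Lemma 1 shows that $T$ is the unique minimizer for this $A$. Taking $A=\hat A$ in part 2 gives $\hat S\hat A=\tilde X$. □

## APPENDIX B
## PROOF OF THEOREM 2

Let $\Omega$ be the set of positions of the nonzero entries of $\tilde S$, and put

$$Z=\hat S\hat A\tilde A^{-1},\qquad w_n=(1+\alpha)\|\hat s^n\|_1,\qquad \eta=\alpha\|\hat S\|_1/\tau .$$

Then $\Phi Z=\Phi\tilde S$, and the accuracy condition gives $\|z^n\|_1\le w_n$ for every $n$. By Lemma 1 and (3),

$$\tau\|Z_{\Omega^c}\|_1+\sum_n\big(w_n-\|z^n\|_1\big)\ \le\ (1+\alpha)\|\hat S\|_1-\|\tilde S\|_1\ \le\ \tau\eta . \tag{6}$$

Every term on the left is nonnegative.

1) By (6), $\|Z_{\Omega^c}\|_1\le\eta$. Lemma 1 then gives $\|(Z-\tilde S)_\Omega\|_1\le(1-\tau)\eta$. Add the two bounds and note that $Z-\tilde S=(\hat X-\tilde X)\tilde A^{-1}$.

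2) Here $\eta\le\delta/2$. If $n\notin B$, all of row $n$ lies in $\Omega^c$, so (6) gives

$$\tau w_n\le\tau\|z^n\|_1+\big(w_n-\|z^n\|_1\big)\le\tau\eta .$$

Hence $w_n\le\delta/2$. If $n\in B$, row $n$ of $\tilde S$ has an entry above $\delta$ in absolute value, and the corresponding entry of $Z$ differs from it by at most $\eta$. Hence $w_n\ge\|z^n\|_1>\delta/2$. This proves (5).

3) Since $\Phi_B$ is injective, $\tilde X$ is the only solution of (1) supported on the rows $B$, and these rows equal $\Phi_B^+Y$. The matrices $\hat X$ and $\hat S$ have the same set of nonzero rows. So $\hat X=\tilde X$ exactly when $\hat S$ vanishes outside $B$, which by (5) is the stated criterion. □

## APPENDIX C
## PROOF OF THEOREM 3

*Common hypotheses.* The kernel of $\Phi$ is spanned by $(2,2,-1,-1)^T$. Hence $\operatorname{Spark}(\Phi)=4$, and NSP($1,\tau$) holds for every $0<\tau<1/2$. Since $r_1=r_2=1$, condition (4) holds. Since $\|p\|_2>1$, so does (C3).

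Let $\phi_m$ denote column $m$ of $\Phi$. A feasible $S$ has rank two, so it has at least two nonzero entries. If it has exactly two, they select two columns of $\Phi$ that span the range of $Y$. These must be $\phi_1$ and $\phi_2$, so $S=\tilde S$ up to the order and signs of its columns.

Projecting onto $\operatorname{Ker}(\Phi)^\perp$ gives

$$\Phi^+\phi_1=\tfrac15(3,-2,1,1)^T,\qquad \Phi^+\phi_2=\tfrac15(-2,3,1,1)^T .$$

As $Y=\phi_1p+\phi_2q$, we get $\|\Phi^+Y\|_1\le\frac75(\|p\|_1+\|q\|_1)<3$. Therefore $(2\alpha/\delta)\|\Phi^+Y\|_1<24\varepsilon<\tau$, which implies (C2).

It remains to find the minimizers and check (C1). The solutions of (1) are

$$X(z)=[\,p-z;\ q-z;\ z/2;\ z/2\,],\qquad z\in\mathbb R^2 .$$

*Instance I.* We use the row-norm lower bound, as in [8]. Let $(S,A)$ be feasible, with $SA=X(z)$. The rows of $A$ and the vectors $b$ and $q$ have unit norm, so

$$\begin{aligned}
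\|S\|_1&\ge\sum_n\|s^nA\|_2=\|p-z\|_2+\|q-z\|_2+\|z\|_2\\
&\ge\langle b,p-z\rangle+\|q-z\|_2+\langle q,z\rangle\\
&=1+\varepsilon+\langle b-q,\,q-z\rangle+\|q-z\|_2\\
&\ge1+\varepsilon+\big(1-\sqrt{2/5}\,\big)\|q-z\|_2 .
\end{aligned}$$

The value $1+\varepsilon$ is attained by $A=[b;q]$ and $S=[(\varepsilon,0);(0,0);(0,\frac12);(0,\frac12)]$. Thus every minimizer has $\hat X=X(q)$, as claimed, and satisfies $\|\hat s^n\|_1=\|\hat s^n\hat A\|_2$ for every $n$.

The rows of $\hat A$ are independent unit vectors, so this equality allows at most one nonzero entry in each $\hat s^n$. Rows 1 and 3 of $\hat X$ then force $\hat A=[b;q]$, up to the order and signs of its rows. Consequently

$$\rho(\tilde A\hat A^{-1})=\max\{(1+\varepsilon)/\|p\|_2,\ 1\}<1+\alpha .$$

*Instance II.* The following determination of the minimizers is valid for $0<\varepsilon\le1$. Let $\Psi$ consist of the first two rows of $\Phi$. Its columns are $\psi_1=(1,0)^T$, $\psi_2=(0,1)^T$ and $\psi_3=\psi_4=(1,1)^T$. Thus $|\det(\psi_m,\psi_n)|$ is $0$ when $\psi_m=\psi_n$, and $1$ otherwise.

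Put $G=[p;q]$, so that $\det G=1$. A feasible pair satisfies $\Psi SA=G$. Since $A$ has unit rows, $|\det A|\le1$, and

$$1\le|\det(\Psi S)|\le\sum_{m,n}|S_{m1}|\,|S_{n2}|\,|\det(\psi_m,\psi_n)|\le\|s_1\|_1\|s_2\|_1\le\tfrac14\|S\|_1^2 . \tag{7}$$

The pair $A=I$, $S=X((0,\varepsilon))$ has cost $2$. Hence every minimizer gives equality throughout (7). It follows that $\hat A$ is orthogonal, that $\|\hat s_1\|_1=\|\hat s_2\|_1=1$, and that none of the three vectors $\psi_1,\psi_2,\psi_3$ is used by both columns of $\hat S$.

One column $\hat s_j$ therefore uses only one of these vectors. Rows 3 and 4 of $\hat S$ are equal, because the last row of $Y$ is zero. So $\Psi\hat s_j=\pm\psi_m$ for some $m$. Column $j$ of the orthogonal matrix $\hat A^{-1}=G^{-1}\Psi\hat S$ is then, up to sign, one of

$$(1,0)^T,\qquad(-\varepsilon,1)^T,\qquad(1-\varepsilon,1)^T .$$

Such a vector has unit norm only if it is a coordinate vector. Hence $\hat A$ is a signed permutation matrix, and $\|\hat X\|_1=\|\hat S\|_1=2$. On the other hand,

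$$\|X(z)\|_1=|1-z_1|+2|z_1|+|\varepsilon-z_2|+|1-z_2|+|z_2|\ \ge\ 2+|z_1|+|\varepsilon-z_2| .$$

This forces $\hat X=X((0,\varepsilon))$. Finally, $\tilde A^{-1}=[(\sqrt{1+\varepsilon^2},-\varepsilon);(0,1)]$, so

$$\rho(\tilde A\hat A^{-1})=\frac{1+\varepsilon}{\sqrt{1+\varepsilon^2}},\qquad \rho(\hat A\tilde A^{-1})=\sqrt{1+\varepsilon^2}+\varepsilon .$$

Both are less than $1+2\varepsilon$. □
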